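\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Fair Division With Subsidy:\\ How Much Do $k$ Values Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods arrive online and must be assigned irrevocably to $n$ additive agents, each of whom uses at most $k$ distinct item values in $[0,1]$. After every arrival, it must be possible to remove all envy by paying a subsidy. Kulkarni, Mehta, Narayan and Ponitka showed that a total subsidy of $n^2k^n$ suffices, and asked for the tight bound. We give two answers.
\begin{itemize}
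\item \textbf{A Polynomial Bound:} A deterministic online algorithm needs a total subsidy of only $n^{O(1)}k^4$.
\item \textbf{The Tight Dependence on $k$:} A total subsidy of $n^{O(n)}k^3$ also suffices, while every deterministic algorithm needs $\Omega(n^2k^3)$ when $n\ge3$ and $k\ge4$. The optimal deterministic bound is therefore $\Theta(k^3)$ for each fixed $n\ge3$. For two agents it is $\Theta(k^2)$.
\end{itemize}
The algorithms know neither the values nor the number of items in advance. We bound their subsidy, not their running time.
\end{abstract}

\section{Introduction}

Indivisible goods cannot always be divided without envy, but a modest amount of money can make up the difference. An allocation is \emph{envy-freeable} if some nonnegative payments make it envy-free. For additive valuations with item values at most $1$, Halpern and Shah \cite{HS} asked how large these payments must be, and Brustle et al.\ \cite{BDNSV} proved that a total of $n-1$ is enough when all items are known in advance.

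Kulkarni, Mehta, Narayan and Ponitka \cite{KMNP} introduced the online version, in which each item is assigned on arrival. They showed that $m$ additive items can force a subsidy arbitrarily close to $m(n-1)$. They then identified valuation classes for which the subsidy does not grow with $m$. For all but one of these they gave matching bounds. The exception is the class of \emph{personalized $k$-valued} instances, in which every agent is additive and has its own set of at most $k$ possible item values.

\medskip
\textsc{Theorem} (\cite[Theorem 4.3]{KMNP}). \emph{On personalized $k$-valued instances, envy-freeness can be maintained online with total subsidy at most $n^2k^n$.}
\medskip

Their algorithm runs a separate round robin for each of the $k^n$ possible value vectors, and they leave the tight bound as an open problem. We split this problem into two questions.

\begin{center}
\textbf{Question 1.} \emph{Must the subsidy be exponential in the number of agents?}
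\end{center}

There is reason to suspect so. In online balancing of a finite set of pairwise non-collinear vectors, treating each vector separately is optimal up to a constant factor \cite{Barany}. We show that subsidies behave differently: $n^{O(1)}k^4$ suffices. The values may be arbitrary reals in $[0,1]$, and the bound does not depend on how small or how close together they are.

\begin{center}
\textbf{Question 2.} \emph{For a fixed number of agents, how does the subsidy grow with $k$?}
\end{center}

We prove that for deterministic algorithms the answer is $\Theta(k^{\min(n,3)})$, for every fixed $n\ge2$. Thus the exponent in \cite{KMNP} is correct for two and for three agents, and further agents do not raise it. Table~\ref{tab} lists the bounds. We do not determine the optimal dependence on $n$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Agents} & \textbf{Bound of \cite{KMNP}} & \textbf{New upper bound} & \textbf{New lower bound}\\ \hline\hline
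any $n\ge3$ & $n^2k^n$ & $n^{O(1)}k^4$ (Thm \ref{thm:poly}) & $\Omega(n^2k^3)$ (Thm \ref{thm:cubic})\\ \hline
fixed $n\ge3$ & $O(k^n)$ & $O(k^3)$ (Thm \ref{thm:cubic}) & $\Omega(k^3)$ (Thm \ref{thm:cubic})\\ \hline
$n=2$ & $4k^2$ & --- & $(k^2-1)/6$ (Thm \ref{thm:two})\\ \hline
\end{tabular}
\caption{Worst-case total subsidy of deterministic online algorithms on personalized $k$-valued instances, for $k\ge4$.}
\label{tab}
\end{table}

The upper bounds rest on the following observation. Put positive weights on the arcs of the envy graph and read them as the rates of a Markov chain. An item can be assigned so as to strictly decrease the weighted envy unless its value vector is proportional to the stationary distribution. In that exceptional case, one agent's value determines all the others. This suggests reserving subsidy for pairs or triples of values instead of whole value vectors. The main work is to do so for all weightings at once, which we achieve through a martingale inequality.

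\subsection{Additional Related Work}

\paragraph{Online Fair Division With Few Values.} Wang and Wei \cite{WW} and Amanatidis et al.\ \cite{ALMT} study binary and two-valued instances without subsidies. For personalized $k$-valued instances, Amanatidis et al.\ \cite{AGMP} maintain envy-freeness up to one item using a buffer of $(n-1)k$ unassigned items. Our model has no buffer. Choi, Li and Teh \cite{CLT} maintain envy-freeness up to $\lceil q/2\rceil$ items when there are $q$ value vectors, and here $q$ can be $k^n$. Envy minimization for unrestricted values is studied in \cite{BKPPZ}, and online house allocation with subsidies in \cite{Teh}.

\paragraph{Techniques.} Studying the extreme points of the set of positions in a balancing game goes back to B\'ar\'any \cite{Barany}. This idea underlies both Lemma~\ref{lem:potential} and our lower bounds. Turning a martingale inequality into concave functions is Burkholder's method; see \cite{FRS} for its use in online learning, and \cite{KKV} for the link between martingales and differences of convex functions. To gain the factor $n^2$ in the lower bound, we retire agents by setting their later values to zero, as \cite{KMNP} do for binary valuations.

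\section{Preliminaries}

There are $n\ge2$ agents with additive valuations. We identify an item with its vector of values $v\in[0,1]^n$. We write $a_+=\max(a,0)$, and $a\lesssim b$ means $a\le n^{c}b$ for an absolute constant $c$.

\subsection{The Envy Graph and the Online Setting}

The envy graph of an allocation $X$ has an arc $(x,y)$ of weight $w_{xy}=v_x(X_y)-v_x(X_x)$ for each ordered pair of distinct agents. Payments $p\ge0$ make $X$ envy-free if $w_{xy}\le p_x-p_y$ on every arc. The total subsidy is $\sum_xp_x$.

\begin{lemma}[\cite{HS}]\label{lem:paths}
An allocation is envy-freeable if and only if its envy graph has no cycle of positive weight. In that case the minimum total subsidy is the sum, over all agents $x$, of the weight of a heaviest (possibly empty) path starting at $x$.
\end{lemma}

An online algorithm assigns each item to an agent before seeing the next. It \emph{uses total subsidy at most $B$} if, after every item, its allocation is envy-freeable with total subsidy at most $B$.

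\subsection{Weighted Envy}

For a vector $\lambda$ indexed by the arcs and for $u\in\R^n$, define
\[
\zeta_x(\lambda)=\sum_{y\ne x}(\lambda_{yx}-\lambda_{xy}),\qquad
F_x(u,\lambda)=\sum_{y\ne x}(\lambda_{yx}u_y-\lambda_{xy}u_x)=\sum_{y\ne x}\lambda_{yx}(u_y-u_x)+u_x\zeta_x(\lambda).
\]
Giving item $v$ to agent $j$ adds $F_j(v,\lambda)$ to $\ip{\lambda}{w}$. The map $F$ is bilinear, $\sum_xF_x=0$, and
\begin{equation}\label{eq:adj}
\ip{H}{F(u,\lambda)}=\sum_{(x,y)}\lambda_{xy}u_x(H_y-H_x)\qquad\text{for all }H\in\R^n.
\end{equation}
We work on the open convex set
\[
\Lambda=\{\lambda:\ \lambda_{xy}>0\text{ for all arcs},\ \|\zeta(\lambda)\|_1<1\}.
\]

\begin{lemma}\label{lem:dual}
If $\ip{\lambda}{w}\le B$ for all $\lambda\in\Lambda$, then the allocation is envy-freeable with total subsidy at most $2nB$.
\end{lemma}
\begin{proof}
The closure of $\Lambda$ contains every positive multiple of the indicator of a cycle, and half the indicator of every path. Apply Lemma~\ref{lem:paths}.
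\end{proof}

\begin{lemma}\label{lem:cut}
Let $\lambda\in\Lambda$, $v\in[0,1]^n$ and $b\in[0,1]$. If $v\ge b$ on a set $S$ and $v\le b$ outside it, then
\[
\sum_{(x,y)\text{ entering or leaving }S}\lambda_{xy}|v_x-b|\le\frac12-\sum_{x\in S}F_x(v,\lambda).
\]
In particular, if $\|F(v,\lambda)\|_1\le1$, then $\lambda_{xy}|v_x-v_y|\le1$ on every arc.
\end{lemma}
\begin{proof}
The left side equals $b\sum_{x\in S}\zeta_x-\sum_{x\in S}F_x$. Both $\zeta$ and $F$ sum to zero, so their sums over $S$ are at most half their $\ell_1$ norms in absolute value. For the last claim, take $b=v_y$ and a set $S$ separating $x$ from $y$.
\end{proof}

\section{Convex Potentials for Envy-Freeability}

Our algorithms keep $\ip{\lambda}{w}$ below a bounded convex function of $\lambda$. This section develops the tools for building that function.

\subsection{From Tests to an Algorithm}

\begin{definition}[Tests]
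A \emph{test} is a function $\varphi$ on $\Lambda$ together with a representation $\varphi=g-g'$, where $g,g'$ are convex. Its \emph{height} is the convex function $\max(g,g')$. A finite indexed family $\mathcal T$ of tests \emph{covers} an item $v$ at $\lambda\in\Lambda$ if there is an agent $j$ such that
\[
F_j(v,\cdot)\le n\sum_{\varphi\in\mathcal T:\ \varphi(\lambda)\le0}\varphi_+\qquad\text{on all of }\Lambda.
\]
\end{definition}

\begin{lemma}\label{lem:potential}
Suppose $\mathcal T$ covers $v$ at every $\lambda\in\Lambda$, and let $h$ be the sum of the heights of its tests. If $\ip{\cdot}{w}\le n^2h$ on $\Lambda$, then $v$ can be assigned so that this inequality continues to hold.
\end{lemma}
\begin{proof}
Write $F_j$ for $F_j(v,\cdot)$. Let $h$ be differentiable at $\lambda$. For each test with $\varphi(\lambda)\le0$, take an affine function supporting $g'$ at $\lambda$. It touches the height at $\lambda$ and is everywhere at most $\max(g,g')-\varphi_+$. For each other test, take any affine function supporting its height at $\lambda$. These functions sum to the tangent $\ell$ of $h$ at $\lambda$. Hence some agent $j$ satisfies
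\[
\ell+(F_j)_+/n\le h.
\]
By passing to a subsequence with constant $j$, the same holds for limits of tangents.

At any point of an open convex domain, the subdifferential of a convex function is the convex hull of the limits of its gradients at nearby points \cite[Theorem 25.6]{Rock}. So every supporting affine function $\ell$ of $h$ is a convex combination of limits of tangents. Those associated with some one agent $j$ have total weight at least $1/n$, and therefore
\begin{equation}\label{eq:support}
F_j\le n^2(h-\ell).
\end{equation}

Let $f=n^2h-\ip{\cdot}{w}\ge0$. If no assignment works, then for each $j$ there is $\lambda^j\in\Lambda$ with $f(\lambda^j)<F_j(\lambda^j)$. Minimize $f$ over the convex hull of $\lambda^1,\dots,\lambda^n$. By the optimality condition, $h$ has a supporting affine function $\ell$ at the minimizer with $n^2\ell-\ip{\cdot}{w}\ge0$ on this hull. Then \eqref{eq:support} gives an agent $j$ with $F_j\le f$ on the hull, a contradiction at $\lambda^j$.
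\end{proof}

\subsection{A Martingale Inequality}

For the rest of this section, fix agents $i\ne j$, a value $b\in[0,1]$, and a forest $\Gamma$ on $[n]$ with oriented edges. We call its connected components \emph{blocks}, and set
\[
\chi(u,\lambda)=\lambda_{ij}(u_i-b),\qquad
\delta_\Gamma(u,\lambda)=\sum_{\text{blocks }B}\Big|\sum_{x\in B}F_x(u,\lambda)\Big|.
\]
The polynomial bound uses only the edgeless forest, for which $\delta_\Gamma=\|F\|_1$. Given symmetric \emph{radii} $r_{xy}\in[0,1]$, a pair $(u,\lambda)\in\R^n\times\Lambda$ is \emph{$r$-admissible} if
\[
u_j=b,\qquad r_{xy}\lambda_{xy}\le4\ \text{ and }\ |u_x-u_y|\le r_{xy}\ \text{ on all arcs},\qquad u_x-u_y=r_{xy}\ \text{ for }(x,y)\in\Gamma.
\]

A \emph{marked martingale} is a $\Lambda$-valued martingale of finite length on a finite filtered probability space, in which some times are marked and carry a vector $u$. Whether a time is marked, and with which vector, is determined by the history up to that time. We list the marks as $(u^1,\lambda^1),\dots,(u^N,\lambda^N)$, where $N$ is random, and write $\chi^t,\delta^t$ for the values of $\chi,\delta_\Gamma$ at mark $t$.

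\begin{lemma}\label{lem:mart}
There is a positive integer $C=n^{O(1)}$ with the following property. Fix radii $r$. If a marked martingale starts at a point with $r_{xy}\lambda_{xy}\le4$ on all arcs, and all its marks are $r$-admissible, then
\[
\Big|\E\sum_{t=1}^N(-1)^t\chi^t\Big|\le C(1+\Delta),\qquad\text{where }\Delta=\E\sum_{t=1}^N\delta^t.
\]
\end{lemma}
\begin{proof}
Consider the complete undirected graph on $[n]$ with length $0$ on the edges of $\Gamma$ and length $2r_{xy}$ on the others. Let $\rho\le2$ be its shortest-path pseudometric. At every mark $\rho_{xy}\lambda_{xy}\le8$. The difference $d$ of any two marked vectors satisfies $d_j=0$ and $|d_x-d_y|\le\rho_{xy}$, so it is constant on blocks.

A \emph{step} is a pair of consecutive marks $(u,\lambda),(u',\lambda')$. For a step, put $d=u'-u$ and $\dot\lambda=\lambda'-\lambda$. Unindexed sums below run over all steps.

\medskip
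\emph{Part 1: Two consequences of optional stopping.} Suppose that at each mark we choose, depending on the history so far, a linear form $g$ with $|g(\lambda)|\le2+\sum_cr_c\lambda_c$ on $\Lambda$, where $c$ ranges over arcs. Then
\begin{equation}\label{eq:transform}
\Big|\E\sum g(\dot\lambda)\Big|\lesssim1.
\end{equation}
Indeed, the expectation becomes zero if we add a step from the last mark to the terminal time. The added term has expected absolute value $O(n^2)$, since $\sum_cr_c\lambda_c\le4n^2$ at a mark and in expectation at the terminal time.

Next let $\mathcal S=\{1\}\cup\{\rho_{xy}:x\ne y\}$, and define for each step
\[
D=\|\zeta(\dot\lambda)\|_2^2+\sum_c\ \sum_{s\in\mathcal S:\ s\lambda_c\le8}s\min\big(|\dot\lambda_c|,\ \dot\lambda_c^2/\lambda_c\big).
\]
We claim that
\begin{equation}\label{eq:D}
\E\sum D\lesssim1.
\end{equation}
For a bounded differentiable convex $\Psi$ on $\Lambda$, the quantities $\Psi(\lambda')-\Psi(\lambda)-\ip{\nabla\Psi(\lambda)}{\dot\lambda}$ are nonnegative. Adding the terminal step again shows that their expected sum is at most $\sup\Psi-\inf\Psi$. Apply this to $\|\zeta(\lambda)\|_2^2$ and to each $\psi(s\lambda_c)$ with $s>0$, where $\psi(a)=a\ln(a/16)-a$ for $a\le16$ and $\psi(a)=-16$ otherwise. Since $\psi''(a)=1/a$ on $(0,16)$, for $0<a\le8$ we have
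\[
\psi(a')-\psi(a)-\psi'(a)(a'-a)\ge\tfrac14\min\big(|a'-a|,\ (a'-a)^2/a\big).
\]
This proves \eqref{eq:D}.

\medskip
\emph{Part 2: Hitting probabilities.} At a mark, consider the Markov chain on blocks whose rate from $B$ to $B'$ is the total $\lambda$-weight of the arcs from $B$ to $B'$. Let $B_x$ be the block of $x$. For $l\notin B_j$, let $H^l_x$ be the probability of hitting $B_l$ before $B_j$ when starting from $B_x$, and put
\[
q_l=\sum_{x\in B_l}\sum_{y\notin B_l}\lambda_{xy}(1-H^l_y)\ge\lambda_{lj}.
\]
For $l\in B_j$ put $q_l=\infty$. The function $H^l$ is harmonic for the chain outside $B_l$ and $B_j$. By \eqref{eq:adj}, every $d$ that is constant on blocks and zero on $B_j$ satisfies
\begin{equation}\label{eq:green}
\ip{H^l}{F(d,\lambda)}=-q_ld_l.
\end{equation}
We also have
\begin{equation}\label{eq:flat}
\lambda_{xy}|H^l_y-H^l_x|\le q_x.
\end{equation}
To see this, let $x\notin B_j$. The strong Markov property gives $H^l_y\ge H^x_yH^l_x$, so $H^l_x-H^l_y\le1-H^x_y$. Consider the terms $\lambda_{x'y}(H^l_y-H^l_{x'})$ over all arcs $(x',y)$ leaving $B_x$. The negative ones total at most $q_x$ in absolute value. All terms together sum to $0$ or to $-q_l$, so the positive ones also total at most $q_x$.

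For pairs with $\rho_{xy}>0$, put $\omega_{xy}=\min(q_x,q_y)$, which is finite. Applying \eqref{eq:green} to the vector $(\rho_{xj})_x$ gives $q_l\rho_{lj}\le8n^2+2$ for $l\notin B_j$. By the triangle inequality,
\begin{equation}\label{eq:omega}
\omega_{xy}\rho_{xy}\lesssim1.
\end{equation}
In a step, $H^l$, $q$ and $\omega$ always refer to its first mark. Define
\[
Q=\sum_{x,y:\ \rho_{xy}>0}\omega_{xy}(d_x-d_y)^2/\rho_{xy}.
\]

\medskip
\emph{Part 3: The second-order term.} We show that in every step, for $H=H^l$,
\begin{equation}\label{eq:second}
|\ip{H}{F(d,\dot\lambda)}|\lesssim D+\sqrt{QD}.
\end{equation}
Reverse the arcs on which $\dot\lambda$ is negative, and decompose the resulting flow into $O(n^2)$ simple cycles and simple paths from sources to sinks. A piece carrying an amount $f$ has $f\le|\dot\lambda_c|$ on each of its arcs. If it is a path, then also $f\le\|\zeta(\dot\lambda)\|_2$. By \eqref{eq:adj}, the piece contributes one term $\pm fd_x(H_y-H_x)$ for each of its original arcs $(x,y)$.

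For a cycle, let $z$ be a vertex on it with largest $q_z$. For a path, let $z=j$. We may replace each $d_x$ by $d_x-d_z$, because the increments of $H$ around a cycle sum to zero and $d_j=0$. A term with $\rho_{xz}=0$ now vanishes. For any other term, $\omega_{xz}=q_x$. Let $\mu$ be the least $\lambda$-weight of an arc of the piece. By \eqref{eq:flat} and the definition of $Q$,
\[
|H_y-H_x|\le\min\big(1,\sqrt{q_x/\mu}\big),\qquad |d_x-d_z|\le\min\big(\rho_{xz},\sqrt{Q\rho_{xz}/q_x}\big).
\]
So the term has absolute value at most $E+\sqrt{QE}$, where $E=\rho_{xz}\min(f,f^2/\mu)$.

It remains to check that $E\le nD$. For a cycle, let $s$ be the largest $\rho_c$ on it. Then $\rho_{xz}\le ns$ and $s\mu\le8$, so we can use the summand of $D$ indexed by $s$ and the lightest arc. For a path with $\mu\le8$, use the lightest arc with $s=1$. For a path with $\mu>8$, we have $E\le f^2\le D$. This proves \eqref{eq:second}.

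By \eqref{eq:green} and bilinearity,
\[
q_ld_l=\ip{H^l}{F(u,\lambda)-F(u',\lambda')}+\ip{H^l}{F(u,\dot\lambda)}+\ip{H^l}{F(d,\dot\lambda)}.
\]
Since $H^l$ is constant on blocks, the first term is at most $\delta_\Gamma(u,\lambda)+\delta_\Gamma(u',\lambda')$ in absolute value. The second is a linear form as in \eqref{eq:transform}. For the third we use \eqref{eq:second}, \eqref{eq:D} and Cauchy--Schwarz. Thus, for any agent $l$ and any real coefficients $|\alpha|\le q_l$ chosen at the first mark of each step,
\begin{equation}\label{eq:bet}
\Big|\E\sum\alpha d_l\Big|\lesssim1+\Delta+\Big(\E\sum Q\Big)^{1/2}.
\end{equation}
For $l\in B_j$ this is trivial, as $d_l=0$.

\medskip
\emph{Part 4: Bounding $Q$.} A \emph{thinning} deletes some of the marks, deciding at each mark from the history so far. Everything above applies to every thinning, with the same bound $\Delta$. There are finitely many thinnings. Take one that maximizes $\E\sum Q$, call the maximum $Q^*$, and in this part let $t$ index its marks.

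Fix $x,y$ with $\rho_{xy}>0$, and a level $a\in[-\rho_{xy},\rho_{xy}]$. Put
\[
z^t=(u^t_x-u^t_y)-(u^1_x-u^1_y)-a,
\]
and let $\omega^t$ be $\omega_{xy}$ at mark $t$. We exclude the finitely many levels for which some $z^t$ can vanish. Thin further as follows. Keep the first mark. Keep a later mark if, compared with the last kept mark, $z$ has the opposite sign or $\omega$ is larger.

For consecutive kept marks with values $(\omega,z)$ and $(\omega',z')$, define the gain to be $-\omega\operatorname{sgn}(z)(z'-z)$. If the sign is unchanged, then $\omega'>\omega$ and the gain is at least $\omega|z|-\omega'|z'|$. If the sign changes, the gain is $\omega|z|+\omega|z'|$, which exceeds $\omega|z|-\omega'|z'|$ by at least $\omega|z'|$. Whenever $z^tz^{t+1}<0$, mark $t+1$ is kept, and the kept mark before it has $\omega\ge\omega^t$.

Now sum the gains. The terms $\omega|z|-\omega'|z'|$ telescope, and the final $\omega|z|$ is $\lesssim1$ by \eqref{eq:omega}. The expected total gain is bounded by \eqref{eq:bet}, applied to the kept marks with $l=x$ and $l=y$. Hence
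\[
\E\sum_{t:\ z^tz^{t+1}<0}\omega^t|z^{t+1}|\lesssim1+\Delta+\sqrt{Q^*}.
\]
Average over a uniform level $a$. The contribution of the step from $t$ to $t+1$ becomes $\omega_{xy}(d_x-d_y)^2/(4\rho_{xy})$. Summing over pairs yields $Q^*\lesssim1+\Delta+\sqrt{Q^*}$, and so $Q^*\lesssim1+\Delta$.

\medskip
\emph{Part 5: Conclusion.} Return to the original marks. Up to one term of absolute value at most $4$, the alternating sum is the sum over odd $t<N$ of
\[
\chi^{t+1}-\chi^t=\lambda_{ij}d_i+\dot\lambda_{ij}(u_i-b)+\dot\lambda_{ij}d_i.
\]
Since $\lambda_{ij}\le q_i$, the first terms are handled by \eqref{eq:bet}. The second terms are handled by \eqref{eq:transform}. The third has absolute value at most $|\dot\lambda_{ij}|\min(\rho_{ij},\sqrt{Q\rho_{ij}/\lambda_{ij}})\le D+\sqrt{QD}$. The lemma follows from \eqref{eq:D} and $\E\sum Q\le Q^*\lesssim1+\Delta$.
\end{proof}

\subsection{Tracking Balanced Items}

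We now let the radii depend on $\lambda$. The \emph{scale} of a number in $(0,1]$ is the least power of two that is at least as large. For a finite set $A\subseteq[0,1]$, let $\mathcal R(A)$ be the set of scales of the positive differences of its elements.

\begin{lemma}\label{lem:scales}
$|\mathcal R(A)|\le4|A|$.
\end{lemma}
\begin{proof}
A difference of scale $s$ is a sum of gaps $\gamma\le s$ between consecutive elements of $A$. Thus $\sum_{\gamma\le s}\gamma/s>1/2$ for each $s\in\mathcal R(A)$. When we sum over $s$, each gap contributes at most $2$.
\end{proof}

Split $[2,4)$ into $n^2$ half-open \emph{windows} of equal length. Given a set $\mathcal R$ of scales, a window $I$ is \emph{clear} at $\lambda$ if it contains no number $s\lambda_{xy}$ with $s\in\mathcal R$. Each arc puts at most one such number in $[2,4)$, so a clear window always exists. A clear window $I$ defines the radii
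\begin{equation}\label{eq:radii}
r_{xy}=\max\{s\in\mathcal R\cup\{0\}:\ s\max(\lambda_{xy},\lambda_{yx})<\inf I\}.
\end{equation}
We say that $(u,\lambda)$ is \emph{$(I,\mathcal R)$-admissible} if $I$ is clear at $\lambda$ and the pair is admissible for these radii.

\begin{lemma}[Trackers]\label{lem:track}
Fix $i,j,b,\Gamma$ and a window $I$. For every set $\mathcal R$ of at most $4nk$ scales there are convex functions $0\le g,g'\lesssim k$ on $\Lambda$, pointwise nondecreasing in $\mathcal R$, whose difference $\nu=g-g'$ satisfies
\[
|\nu(\lambda)-\lambda_{ij}(u_i-b)|\le C\,\delta_\Gamma(u,\lambda)\qquad\text{for all $(I,\mathcal R)$-admissible }(u,\lambda).
\]
\end{lemma}
\begin{proof}
A \emph{run} from $(\lambda,\mathcal R)$ is a marked martingale starting at $\lambda$, together with an adapted nondecreasing sequence of scale sets. These sets must contain $\mathcal R$ and have size at most $4nk$. Each mark must be admissible for $I$ and the current scale set.

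Divide the marks of a run into \emph{phases}, which are maximal sequences of consecutive marks with the same radii. If the radii differ at two consecutive marks, then either the scale set grew, or some $s\lambda_{xy}$ with $s$ in the set crossed $I$. From the time $s$ enters the set, $s\lambda_{xy}$ is a nonnegative martingale. By Doob's upcrossing inequality, its expected number of upcrossings of $I$ is at most $\inf I/|I|\le2n^2$. It has at most one more downcrossing than upcrossings. Hence the expected number of phases is $\lesssim k$.

Define
\[
U_\pm(\lambda)=\sup_{\text{runs from }(\lambda,\mathcal R)}\ \E\sum_{t=1}^N\big(\pm(-1)^{t-1}\chi^t-C\delta^t\big).
\]
Apply Lemma~\ref{lem:mart} to the marks of each phase, conditionally on the history up to its first mark. Each phase contributes at most $C$ in conditional expectation. Thus $U_\pm\le M$ for some $M\lesssim k$ independent of $\mathcal R$. A run without marks gives $U_\pm\ge0$.

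The functions $U_\pm$ are concave, because two runs can be mixed by an initial martingale step. They are nonincreasing in $\mathcal R$, because enlarging $\mathcal R$ removes runs. Finally, an admissible pair $(u,\lambda)$ can be prepended as a mark to any run from $(\lambda,\mathcal R)$, by letting the martingale stand still for one step. Therefore, at this pair,
\[
U_+\ge\chi-C\delta_\Gamma+U_-\qquad\text{and}\qquad U_-\ge-\chi-C\delta_\Gamma+U_+.
\]
Take $g=M-U_-$ and $g'=M-U_+$.
\end{proof}

\section{Subsidy Bounds for Personalized $k$-Valued Valuations}

\subsection{The Algorithm}\label{sec:alg}

Both upper bounds use the same rule with different families of tests. Assume for now that $k$ is known. Let $A$ be the set of all values seen so far, including those of the current item, and let $\mathcal R=\mathcal R(A)$. Then $|A|\le nk$, and $|\mathcal R|\le4nk$ by Lemma~\ref{lem:scales}. We will define a family $\mathcal T(A)$ such that:
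\begin{enumerate}
\item[(i)] it covers every $v\in A^n$ at every $\lambda\in\Lambda$;
\item[(ii)] every height is nonnegative and $\lesssim k$;
\item[(iii)] when $A$ grows, no index is removed from the family and no height decreases.
\end{enumerate}
The algorithm gives each item to the first agent for which $\ip{\cdot}{w}\le n^2h$ remains true, where $h$ is the sum of the heights in $\mathcal T(A)$. Initially $w=0$, and new values only increase $h$. So such an agent exists by Lemma~\ref{lem:potential}. By Lemma~\ref{lem:dual}, the total subsidy is
\begin{equation}\label{eq:total}
\lesssim k\,|\mathcal T(A)|.
\end{equation}
If $k$ is unknown, start with the guess $1$. Whenever an item shows the guess to be too small, double it and start a fresh copy of the algorithm with that item. The bounds on $\ip{\lambda}{w}$ add over the copies and form a geometric series, so only a constant factor is lost.

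\paragraph{Basic tests.} Call a function \emph{tame} if it is given as $g-g'$ with convex $0\le g,g'\lesssim k$ that do not decrease as $A$ grows. Trackers are tame. So are linear combinations of $n^{O(1)}$ tame functions with fixed coefficients of size $n^{O(1)}$, where a negative coefficient swaps $g$ and $g'$. Tame tests meet the height conditions in (ii) and (iii).

For $i\ne j$ and $a,b\in A$, let $\chi_{ijab}(\lambda)=\lambda_{ij}(a-b)$, and let $\bar\chi_{ijab}$ be its truncation to $[-2,2]$. The truncation equals $2-(2-\chi_{ijab})_+$ if $a\ge b$, and $(\chi_{ijab}+2)_+-2$ otherwise, so it is tame. The \emph{basic tests} are:
\begin{itemize}
\item $\chi_{ijab}-2$ for $a>b$, represented as $0-(2-\chi_{ijab})$, whose height lies in $[0,2]$;
\item the tame functions $\bar\chi_{ijab}-\theta$ and $b\zeta_j-\theta$, for all multiples $\theta\in[-2,2]$ of $1/(2n^2)$.
\end{itemize}
There are $\lesssim k^2$ of them. When an item $v$ and an agent $j$ are understood, write $b=v_j$ and $\chi_i=\chi_{ijv_ib}$. On all of $\Lambda$,
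\begin{equation}\label{eq:clip}
F_j(v,\cdot)\le\sum_{i\ne j}(\chi_i-2)_++\sum_{i\ne j}\bar\chi_i+b\zeta_j.
\end{equation}

\begin{lemma}\label{lem:far}
If $\|F(v,\lambda)\|_1>1$, then the basic tests cover $v$ at $\lambda$.
\end{lemma}
\begin{proof}
Since $\sum_xF_x=0$, some agent has $F_j(v,\lambda)\le-1/(2n)$. Among these, take $j$ with the largest value. Lemma~\ref{lem:cut} for $S=\{x:v_x>b\}$ gives $\sum_{i\ne j}(\chi_i(\lambda))_+\le1$. In particular, the tests $\chi_i-2$ are negative at $\lambda$.

At $\lambda$ we also have $\sum_{i\ne j}\bar\chi_i+b\zeta_j\le-1/(2n)$. Indeed, this sum equals $F_j$ if nothing is truncated, and is at most $1-2+\frac12$ otherwise. Round its $n$ terms up to multiples $\theta_i$ of $1/(2n^2)$. Then $\sum_i\theta_i\le0$, so on all of $\Lambda$ the sum is at most $\sum_{i\ne j}(\bar\chi_i-\theta_i)_++(b\zeta_j-\theta_j)_+$. These tests are nonpositive at $\lambda$, and \eqref{eq:clip} finishes the proof.
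\end{proof}

\paragraph{Counters.} For each tuple $(j,b,I,\Gamma)$ with $b\in A$, let $\nu_i$, for $i\ne j$, be the trackers of Lemma~\ref{lem:track}. The \emph{counters} of this tuple are the tame functions
\[
\kappa_{i,a}=\bar\chi_{ijab}-\nu_i\quad(i\ne j,\ a\in A),\qquad \kappa_{j,b}=b\zeta_j+\sum_{i\ne j}\nu_i.
\]
For an item with $v_j=b$, write $\kappa_i=\kappa_{i,v_i}$ for $i\in[n]$. Then \eqref{eq:clip} reads
\begin{equation}\label{eq:counters}
F_j(v,\cdot)\le\sum_{i\ne j}(\chi_i-2)_++\sum_{i\in[n]}\kappa_i.
\end{equation}

It remains to cover $v$ at points $\lambda$ with $\|F(v,\lambda)\|_1\le1$. At such a point, Lemma~\ref{lem:cut} gives $|\chi_i(\lambda)|\le1$ for every choice of $j$. So nothing is truncated at $\lambda$, and the tests $\chi_i-2$ are negative there. Moreover, if $v_x\ne v_y$, the scale $s$ of $|v_x-v_y|$ satisfies $s\max(\lambda_{xy},\lambda_{yx})<2$. Hence the radii \eqref{eq:radii} of any clear window satisfy
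\begin{equation}\label{eq:inside}
|v_x-v_y|\le r_{xy}\qquad\text{for all }x\ne y.
\end{equation}

\subsection{A Polynomial Bound}

\begin{theorem}\label{thm:poly}
For every $n\ge2$, there is a deterministic online algorithm that uses total subsidy at most $n^{O(1)}k^4$ on all personalized $k$-valued instances.
\end{theorem}
\begin{proof}
Let $L=2n^3C$. The family $\mathcal T(A)$ consists of the basic tests and all functions $\kappa-\theta\kappa'$. Here $\kappa,\kappa'$ are counters of the same tuple $(j,b,I,\Gamma)$ with $\Gamma$ edgeless, and $\theta\in[-L,1]$ is a multiple of $1/L$. Each test is indexed by at most three elements of $A$, so $|\mathcal T(A)|\lesssim k^3$. By \eqref{eq:total} and Lemma~\ref{lem:far}, it suffices to cover $v$ at $\lambda$ when $\delta=\|F(v,\lambda)\|_1\le1$.

Choose $j$ with $F_j(v,\lambda)\le-\delta/(2n)$, and choose a clear window $I$. By \eqref{eq:inside}, the pair $(v,\lambda)$ is $(I,\mathcal R)$-admissible. Lemma~\ref{lem:track} gives $|\kappa_i(\lambda)|\le C\delta$ for $i\ne j$. Since $\sum_i\kappa_i(\lambda)=F_j(v,\lambda)$, also $|\kappa_j(\lambda)|\le nC\delta$. If $\delta=0$, all these counters vanish at $\lambda$, and \eqref{eq:counters} gives the cover.

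Suppose $\delta>0$, and let $\kappa^*$ be the counter among $\kappa_1,\dots,\kappa_n$ that is smallest at $\lambda$. Then $\delta/(2n^2)\le-\kappa^*(\lambda)\le nC\delta$. So the ratios $\kappa_i(\lambda)/\kappa^*(\lambda)$ lie in $[-L,1]$ and sum to at least $1/(2n^2C)=n/L$. Round them down to multiples $\theta_i$ of $1/L$. Then $0\le\sum_i\theta_i\le n$, and on all of $\Lambda$,
\[
\sum_i\kappa_i\le\sum_i(\kappa_i-\theta_i\kappa^*)_++n(\kappa^*)_+.
\]
Every test on the right is nonpositive at $\lambda$. With \eqref{eq:counters}, this gives the cover.
\end{proof}

\subsection{A Fixed Number of Agents}

Allowing all forests lets us dispense with the third value in each test. The resulting dependence on $k$ is optimal.

\begin{theorem}\label{thm:cubic}
For every $n\ge2$, there is a deterministic online algorithm that uses total subsidy at most $n^{O(n)}k^3$ on all personalized $k$-valued instances. Conversely, for $n\ge3$ and $k\ge4$, every deterministic online algorithm has worst-case total subsidy $\Omega(n^2k^3)$. This holds even if all agents draw their values from one known set of size $k$.
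\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $\mathcal T(A)$ consist of the basic tests and the counters of all tuples $(j,b,I,\Gamma)$. There are $n^{O(n)}$ oriented forests, so $|\mathcal T(A)|\le n^{O(n)}k^2$. Again it suffices to cover $v$ at $\lambda$ when $\|F(v,\lambda)\|_1\le1$. Choose a clear window $I$ with radii $r$, and put
\[
W=\{u\in\R^n:|u_x-u_y|\le r_{xy}\text{ for all }x\ne y\},\qquad W_0=\Big\{z\in W:\sum_xz_x=0\Big\}.
\]
For $z\in W_0$, let $u(z)=z+\max_x(v_x-z_x)\mathbf 1$. The set $W_0$ is nonempty, compact and convex. By Brouwer's theorem, the map sending $z$ to the Euclidean projection of $z+F(u(z),\lambda)$ onto $W_0$ has a fixed point $z$. Let $u=u(z)$. Then $z$ maximizes $\ip{F(u,\lambda)}{\cdot}$ on $W_0$. Since $\sum_xF_x=0$, the vector $u$ maximizes it on $W$.

We have $u\ge v$, and $J=\{x:u_x=v_x\}$ is nonempty. For $x\in J$ and $y\notin J$, \eqref{eq:inside} gives $u_x-u_y<v_x-v_y\le r_{xy}$. So we can raise all coordinates in $J$ by a small common amount without leaving $W$. Hence $\sum_{x\in J}F_x(u,\lambda)\le0$, and some $j\in J$ has $F_j(u,\lambda)\le0$.

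Let $\Gamma$ be a maximal forest in the graph of pairs with $|u_x-u_y|=r_{xy}$, oriented so that $u_x-u_y=r_{xy}$. The coordinates of any block can be shifted slightly in either direction within $W$, so $\delta_\Gamma(u,\lambda)=0$. The pair $(u,\lambda)$ is admissible for the tuple $(j,v_j,I,\Gamma)$, whose trackers therefore satisfy $\nu_i(\lambda)=\lambda_{ij}(u_i-v_j)$. Consequently,
\[
\kappa_i(\lambda)=\lambda_{ij}(v_i-u_i)\le0\quad(i\ne j),\qquad\kappa_j(\lambda)=F_j(u,\lambda)\le0.
\]
Now \eqref{eq:counters} gives the cover, and \eqref{eq:total} gives the bound.

\medskip
\emph{Lower bound.} We use values in $[0,2]$ and halve them at the end. Let $K=\lfloor(k-1)/3\rfloor$, and let $\theta>0$ be sufficiently small in terms of $n$ and $k$. The values are
\[
0,\qquad1-\theta^3a,\qquad1+\theta^3Kb,\qquad1+2^{-\ell},
\]
for integers $0\le a,b<K$ and $1\le\ell\le K$. There are at most $k$ of them. Fix a deterministic algorithm that uses total subsidy at most $B<\infty$ on all instances with these values. Every arc of its envy graph then has weight at most $B$.

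The adversary works in stages. At the start of a stage, the agents are split into a set $Z$ of \emph{retired} agents, who value all future items at $0$, and at least three \emph{active} agents, who have agreed on every item so far. Name two active agents $1$ and $2$, and let $P$ be the set of the other active agents. Write $w_{1P}$ for the average of $w_{1x}$ over $x\in P$, and define $w_{P1},w_{2P},w_{P2}$ in the same way. Put $\eta=w_{1P}+w_{2P}$.

\medskip
\underline{Claim.} \emph{Some finite sequence of items, on which the agents of $P$ agree and which are worth $0$ to $Z$, increases $\eta$ by at least $K^3/40$.}
\medskip

For $\varepsilon=2^{-\ell}$ and $t=a+Kb\in\{0,\dots,K^2-1\}$, item $(\varepsilon,t)$ has values $v_1=1-\theta^3a$ and $v_2=1+\theta^3Kb$, value $1+\varepsilon$ on $P$, and value $0$ on $Z$. Thus $v_2-v_1=\theta^3t$. Besides $\eta$, we record
\[
\sigma_0=-(w_{12}+w_{21}),\quad\sigma_1=-(w_{1P}+w_{P1}),\quad\sigma_2=-(w_{2P}+w_{P2}),\quad\xi=\sum_{z\in Z}w_{1z}.
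\]
Let $\mathcal Y\subseteq\R^5$ be the closure of the set of vectors $(\eta,\xi,\sigma_0,\sigma_1,\sigma_2)$ that the algorithm reaches from the start of the stage on sequences of these items. On $\mathcal Y$, the coordinates $\eta,\xi$ are bounded above, and $\sigma_0,\sigma_1,\sigma_2\ge0$ by Lemma~\ref{lem:paths}. An increment of this vector depends only on the item and its recipient. There are finitely many recipients, so from every point of $\mathcal Y$, every item has a recipient that leads to a point of $\mathcal Y$.

Let $0<\gamma\le\theta^2$, to be fixed later. For $|\alpha|\le1/6$ and $\beta>0$, define
\[
\Psi=(1+\theta^2)\eta+\gamma\xi-\theta^{-2}\sigma_0,\quad
\Phi_\alpha=\Psi-\frac{(1+\alpha)\sigma_1+(1-\alpha)\sigma_2}{\varepsilon},\quad
G(\beta)=\max_{\mathcal Y}\big(\Psi-\beta(\sigma_1+\sigma_2)\big).
\]
By the signs of the coefficients, the maxima defining $G$, and those of $\Phi_\alpha$ on $\mathcal Y$, are attained. Assigning item $(\varepsilon,t)$ changes $\Phi_\alpha$ as follows, where the constants in $O(\cdot)$ depend only on $n$ and $k$.
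\[
\begin{array}{c|c|c|c}
\text{to agent }1&\text{to agent }2&\text{to an agent in }P&\text{to an agent in }Z\\\hline
\alpha+\theta t+O(\theta^2)&-\alpha-\theta t+O(\theta^2)&2\theta^2/|P|+O(\theta^3)&\gamma v_1
\end{array}
\]

Fix $\varepsilon$. For $-1\le t<K^2$, let $\alpha_t=-(t+\frac12)\theta$, and let $y_t$ maximize $\Phi_{\alpha_t}$ on $\mathcal Y$. For $t\ge0$, every recipient of item $(\varepsilon,t)$ other than agent $1$ strictly increases $\Phi_{\alpha_t}$. So at $y_t$ this item must go to agent $1$, which increases $\Phi_{\alpha_{t-1}}$ by at least $\theta/3$. Hence
\[
\Phi_{\alpha_{t-1}}(y_{t-1})\ge\Phi_{\alpha_{t-1}}(y_t)+\theta/3,\qquad\Phi_{\alpha_t}(y_t)\ge\Phi_{\alpha_t}(y_{t-1}).
\]
We have $\Phi_{\alpha_{t-1}}-\Phi_{\alpha_t}=\theta Y$ with $Y=(\sigma_2-\sigma_1)/\varepsilon$. Adding the two inequalities gives
\begin{equation}\label{eq:ladder}
Y(y_{t-1})-Y(y_t)\ge1/3.
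\end{equation}
Summing over $t$ shows that one of $y_{-1}$ and $y_{K^2-1}$ has $|Y|\ge K^2/6$, and thus $\sigma_1+\sigma_2\ge\varepsilon K^2/6$. This point maximizes some $\Phi_\alpha$ with $|\alpha|\le1/6$. Evaluating at it,
\[
G\Big(\frac2{3\varepsilon}\Big)\ge\max_{\mathcal Y}\Phi_\alpha+\frac{K^2}{36}\ge G\Big(\frac4{3\varepsilon}\Big)+\frac{K^2}{36}.
\]
These inequalities telescope over $\varepsilon=2^{-1},\dots,2^{-K}$. At the start of the stage $\sigma_0=\sigma_1=\sigma_2=0$, so every $G(\beta)$ is at least the initial value of $\Psi$. Writing $\eta_0,\xi_0$ for initial values, some point of $\mathcal Y$ therefore has
\[
(1+\theta^2)(\eta-\eta_0)+\gamma(\xi-\xi_0)\ge K^3/36.
\]
Since $\xi\le nB$, for small enough $\gamma$ this gives $\eta-\eta_0>K^3/40$. A reachable point nearby proves the claim.

\medskip
At the end of a stage, agents $1$ and $2$ retire. For an active agent $x$, let $L(x)$ be the sum over $z\in Z$ of the largest weight of a path from $z$ to $x$ whose other vertices all lie in $Z$. Arcs leaving retired agents never change, so $L$ is constant during a stage. Let $\bar L$ be the average of $L$ over the active agents. By Lemma~\ref{lem:paths}, $\bar L\le B$.

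In stage $q$ we have $|Z|=2(q-1)$. Extend the paths ending at agents $1$ and $2$ by one arc into $P$, and add the single arcs from $1$ and $2$ into $P$. Averaging shows that the new value of $\bar L$ after the stage is at least
\[
\tfrac12\big(L(1)+L(2)\big)+q\,\big(\eta_0+K^3/40\big).
\]
At the start of the stage, $w_{xy}=-w_{yx}$ among active agents. For a uniformly random choice of the pair, $\eta_0$ thus has mean $0$ and the first term has mean $\bar L$. So some pair increases $\bar L$ by at least $qK^3/40$. We can run $R=\lfloor(n-1)/2\rfloor$ stages. After halving the values, the total subsidy is at least $R(R+1)K^3/160=\Omega(n^2k^3)$.
\end{proof}

\subsection{Two Agents}

For two agents, the bound $4k^2$ of \cite{KMNP} is tight up to a constant.

\begin{theorem}\label{thm:two}
For $n=2$, every deterministic online algorithm has worst-case total subsidy at least $(k^2-1)/6$ on personalized $k$-valued instances.
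\end{theorem}
\begin{proof}
Use the values of agents $1$ and $2$ from the previous proof with $K=k$, and suppose the subsidy is bounded. Let $\mathcal Y$ be the closure of the set of reachable pairs $(w_{12},\sigma_0)$, and let $\Phi_\alpha=-\alpha w_{12}-\theta^{-2}\sigma_0$. Item $t$ changes $\Phi_\alpha$ by $\alpha v_1+\theta t$ if agent $1$ receives it, and by the opposite amount otherwise.

For $0\le t<k^2$ we have $\alpha_t<0$, so $\Phi_{\alpha_t}$ has a maximizer $y_t$ on $\mathcal Y$. The proof of \eqref{eq:ladder} applies for $t\ge1$, now with $Y=-w_{12}$. Comparing $y_0$ with the empty allocation shows that $w_{12}\ge0$ at $y_0$. Hence $w_{12}\ge(k^2-1)/3$ at $y_{k^2-1}$. Halving the values gives the theorem.
\end{proof}

\section{Discussion}

\paragraph{Why the Exponent Is Three.} In both halves of Theorem~\ref{thm:cubic}, a factor $k^2$ counts the pairs of values held by two agents. The remaining factor $k$ counts the scales at which values differ. At each scale, the adversary of the lower bound uses all its pairs of values again to force more envy. The upper bound shows that additional agents change only the constant.

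\paragraph{Consequence for Envy Minimization.} No agent's envy exceeds the minimum total subsidy. Theorem~\ref{thm:poly} therefore keeps all pairwise envy at most $n^{O(1)}k^4$ on personalized $k$-valued instances, at all times and against an adaptive adversary, without paying any money. For unrestricted additive values, such an adversary can force envy that grows with the number of items \cite{BKPPZ}.

\paragraph{Open Problems.} Can the two upper bounds be merged into $n^{O(1)}k^3$, and is $\Theta(n^2k^3)$ the true answer for $n\ge3$? Our trackers are defined by suprema over martingales, so our algorithms are existence results for online decision rules. It remains open to obtain a polynomial subsidy in polynomial time per item.

\end{document}
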